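\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}

\title{When can wait-free gossip replace all-reduce?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pull-gossip trains a model with no barrier and no server: each of $p$ nodes repeatedly reads one random peer and updates only itself. We determine how closely such a system can match all-reduce SGD when an adversary controls the timing. All nodes sample gradients of the same objective, with variance at most $\sigma^2$. The adversary may stall any nodes forever, although their memory stays readable, and it sees everything except the random choices of iterations in progress. We give a pull-gossip algorithm whose messages contain the optimizer state, one gradient vector, and four scalars. As $m/(p\log p)\to\infty$, it spends at most $(1+o(1))m$ expected node iterations per optimizer step and supplies gradients with mean squared error at most $(1+o(1))\sigma^2/m$. These are the figures of all-reduce with minibatch size $m$, including the leading constants. On an $L$-smooth nonconvex objective with initial gap $\Delta$, the algorithm reaches squared gradient norm $\epsilon\le L\Delta$ in
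$O\big(\frac{L\Delta}{\epsilon}(\frac{\sigma^2}{\epsilon}+p\log p)\big)$
expected iterations. In high dimension, for $\epsilon\le cL\Delta$ and $p\le c\sigma^2/\epsilon$, we prove a matching lower bound for all randomized algorithms that read one peer per iteration, even if they run in lock-step with unbounded messages. In this setting, asynchrony does not change the order of the optimal complexity.
\end{abstract}

\section{Introduction}

Adding machines to a training job helps only if their gradients are put to use. All-reduce SGD uses every gradient with equal weight, but a single stalled node stops it. A parameter server tolerates slow workers, but all traffic passes through the server, and the server itself must keep running.

Jin, Yuan, Iandola and Keutzer \cite{jin} proposed pull-gossiping SGD in order to avoid both problems. A node reads the parameters of a random peer and averages them into its own. The peer does nothing, so nobody holds a lock or waits. In their ImageNet experiments, gossip was competitive on up to about 32 nodes and fell behind all-reduce on more, particularly once the step size had been reduced. They suggested that the causes were asynchrony and the pattern of communication. Their convergence theorem assumes identical Poisson clocks, and its error floor per node does not improve as nodes are added.

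It is not clear from this whether the loss belongs to one averaging rule or to every algorithm that communicates in this way. We treat the two suggested causes separately:
{
\renewcommand{\theenumi}{\alph{enumi}}
\begin{enumerate}
\item Can nodes that only read from random peers use their gradients as efficiently as all-reduce, with no assumption on their speeds?
\item How many nodes can any algorithm put to use if each iteration reads a single peer?
\end{enumerate}
}
We answer both questions for a common objective with gradient variance $\sigma^2$. In our model (Section~\ref{sec:model}), stalled nodes remain readable, and the scheduler cannot see the random choices of unfinished iterations.

The answer to (a) is yes, as soon as the aggregate minibatch is much larger than $p\log p$. The total work and the mean squared gradient error then exceed those of all-reduce by at most a factor $1+o(1)$ (Theorem~\ref{thm:main}). For (b), consider smooth nonconvex problems in high dimension with target squared gradient norm $\epsilon$. All-reduce keeps a linear speedup up to $p\asymp\sigma^2/\epsilon$. We show that the limit for one-peer algorithms is $p\log p\asymp\sigma^2/\epsilon$, both in lock-step and under the worst schedule (Corollary~\ref{cor:rates} and Theorem~\ref{thm:lower}).

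The main new ingredient is an aggregation rule that we call \emph{pull-sum}. A node adds a small multiple of its peer's gradient sum and weight to its own, and nothing is subtracted anywhere. Each gradient is counted many times, but the scheduler has almost no influence on the relative multiplicities.

\section{Background}

We write $\theta\in\R^d$ for the parameters, $p\ge2$ for the number of nodes, $m$ for the aggregate minibatch size, and $\alpha$ for the step size. Every node can draw independent samples $X$ from a common distribution and compute $\nabla f(\theta;X)$, where
\begin{align}
\E[\nabla f(\theta;X)]=\nabla f(\theta),\qquad
\E\|\nabla f(\theta;X)-\nabla f(\theta)\|^2\le\sigma^2
\qquad\text{for all }\theta. \label{eq:noise}
\end{align}
A sample may itself be a per-node minibatch. The symbol $\log$ denotes the base-two logarithm, and $C$ denotes an absolute constant that may change between occurrences.

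\subsection{All-Reduce and Parameter-Server SGD}

All-reduce SGD spends $m$ gradient evaluations per step and obtains an estimate with variance at most $\sigma^2/m$. If $\nabla f$ is $L$-Lipschitz and $f(\theta_0)-\inf f\le\Delta$, it reaches expected squared gradient norm $\epsilon\le L\Delta$ with
\begin{align}
O\left(\frac{L\Delta}{\epsilon}\left(\frac{\sigma^2}{\epsilon}+p\right)\right) \label{eq:baseline}
\end{align}
evaluations in total. The first term is needed even by a single machine \cite{arjevani}, and we speak of a \emph{linear speedup} when the total is of that order. Asynchronous SGD attains \eqref{eq:baseline} under arbitrary data-independent delays \cite{mishchenko,koloskova}, and methods with optimal running time for workers of different speeds are given in \cite{rennala,ringmaster}. All of these asynchronous methods use a server.

\subsection{Gossiping SGD}

The asynchronous update analyzed in \cite{jin} is
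\begin{align}
\theta_i\gets(1-\beta)\big(\theta_i-\alpha\nabla f(\theta_i;X)\big)+\beta\theta_j,
\qquad j\sim\mathrm{Uniform}\{1,\dots,p\}, \label{eq:plain}
\end{align}
with $\beta=1/2$ in the experiments. This rule never waits, but stalled nodes still prevent it from converging. Take $f(\theta)=\theta^2/2$, $\theta_0=1$, and $0<\alpha\le1$. Suppose half of the nodes never move and the others run in lock-step. The expected parameter of a running node obeys $x\gets(\frac{1-\alpha}{2}+\frac14)x+\frac14$, so it tends to $1/(1+2\alpha)$. Reducing the step size moves this limit back toward the initialization.

Later decentralized methods require some cooperation from the schedule. The nearly optimal methods of \cite{lu,yuan,kluger} run in synchronous rounds. Stochastic gradient push \cite{assran} assumes bounded delays. The analyses of AD-PSGD \cite{lian} and of the wait-free method SWIFT \cite{swift} draw the active node from a fixed distribution.

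Three works come closer to arbitrary timing. Even, Koloskova and Massouli\'e \cite{even} allow any order of computations, but assume that communication contracts toward the uniform average within a fixed window. Their nonconvex bound gives a linear speedup only for $p=O(\sqrt{\sigma^2/\epsilon})$. Fragile SGD \cite{fragile} is nearly time-optimal, but relies on a pivot node and spanning trees, and stops if the pivot stalls. The algorithms of Attiya and Schiller \cite{attiya} tolerate crashes, but every process broadcasts to all others and waits for a quorum in each iteration.

\subsection{Wait-Free Pull Communication}\label{sec:model}

Each node owns a \emph{register}, which every node can read and only its owner can write. Reads and writes are atomic. An \emph{iteration} of node $i$ consists of two events. In the first, $i$ reads the register of one peer. It then evaluates at most one stochastic gradient and may toss coins. In the second event, it writes its own register. We measure \emph{work} by the number of completed iterations, summed over all nodes.

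A \emph{scheduler} chooses which node performs each event of an infinite sequence. It has no fairness obligation. It may put arbitrarily many events between a read and the corresponding write, and it may stop all but one of the nodes forever. It knows $f$, sees all registers, and learns the peer, sample and coins of an iteration when that iteration completes. It does not see these choices earlier. We call the scheduler \emph{data-oblivious} if, in addition, it does not use the samples or anything computed from them. The \emph{lock-step} scheduler repeats rounds of $p$ reads followed by $p$ writes.

Random reading under adversarial timing was studied by Aspnes and Hurwood \cite{aspnes}. They showed that every node can learn all $p$ inputs with $O(p\log^3p)$ total operations against a content-oblivious adversary. Their registers store all the inputs that a node has learned, which in our setting would mean $p$ gradient vectors per message. We must combine gradients into one vector as they travel.

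\section{Pull-Sum Gossiping SGD}

\subsection{Algorithm}

Suppose first that all nodes agree on a point $\theta$, and that node $i$ holds a weighted sum $G_i$ of stochastic gradients at $\theta$ with total weight $w_i$. Push-sum \cite{kempe} averages such pairs by moving mass between nodes. A reader cannot remove mass from its peer, so we copy the mass instead:
\begin{align}
(G_i,w_i)\gets(G_i,w_i)+\gamma\,(G_j,w_j),\qquad j\sim\mathrm{Uniform}\{1,\dots,p\}. \label{eq:pullsum}
\end{align}
For the ratios $G_i/w_i$, this is the averaging step of \eqref{eq:plain} with the variable rate $\beta=\gamma w_j/(w_i+\gamma w_j)$. The weights of running nodes grow, so a stalled node loses its influence.

To see why the schedule hardly matters, ignore the delay between read and write. The expected increment of $\sum_i(G_i,w_i)$ is then $\frac\gamma p\sum_i(G_i,w_i)$, \emph{whichever node moves}. The total weight grows at a rate of about $\gamma/p$ per iteration, while the weighted disagreement between nodes grows much more slowly when $\gamma$ is small. A node whose weight has become large therefore holds a well-mixed average, and it can recognize this from its own register.

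The nodes must also decide when to stop sampling and when to take an optimizer step, without a counter of the total work. For this we use coins with a small probability $q$ of heads: under any schedule, a head appears once per $1/q$ tosses on average. Advancing on rare coins and adopting the most advanced state are ideas from randomized consensus \cite{chor,nakamoto}. Accumulating a minibatch at one point from whichever nodes are running follows Rennala SGD \cite{rennala}.

The \emph{base optimizer} has a state $\omega$, a query point $\theta(\omega)$, and a rule $\omega\gets\mathrm{update}(\omega,\hat g)$. A \emph{version} $v=(k,c,\omega)$ consists of a height $k$, the index $c$ of the node that created it, and an optimizer state. Versions are compared by their labels $(k,c)$. A register holds a version, a stage $h\in\{0,\dots,r\}$, and a pair $(G,w)$. Given $m$ and an integer $r$ that controls the accuracy, set
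\begin{align}
\gamma=1/r,\qquad q=r/m,\qquad \Theta=3rpm. \label{eq:params}
\end{align}

\begin{algorithm}[ht]
\caption{Pull-sum gossiping SGD at node $i$. The current version is $v=(k,c,\omega)$.}
\label{alg:main}
\begin{algorithmic}
\STATE every register starts with $v=(0,0,\omega_0)$ and $(h,G,w)=(0,0,0)$
\LOOP
  \STATE read $(v_j,h_j,G_j,w_j)$ from a uniformly random $j\in\{1,\dots,p\}$
  \IF{$w\ge\Theta$}
    \STATE \# ready
    \STATE with probability $q$: $v\gets(k+1,\,i,\,\mathrm{update}(\omega,G/w))$ and $(h,G,w)\gets(0,0,0)$
  \ELSIF{$h=r$}
    \STATE \# mixing
    \STATE if $v_j=v$: $(G,w)\gets(G,w)+\gamma\,(G_j,w_j)$
  \ELSE
    \STATE \# collecting
    \STATE $(G,w)\gets(G,w)+(\nabla f(\theta(\omega);X),\,1)$ for a fresh sample $X$
    \STATE with probability $q$: $h\gets h+1$
    \STATE if $v_j=v$: $h\gets\max\{h,h_j\}$
  \ENDIF
  \STATE if $v_j$ has greater height than $v$: $(v,h,G,w)\gets(v_j,h_j,0,0)$
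  \STATE write $(v,h,G,w)$
\ENDLOOP
\end{algorithmic}
\end{algorithm}

A version is \emph{born} when it is first written. Several versions may have the same height. Each version of height $K$ has a single line of ancestors, and is the exact result of $K$ steps of the base optimizer. We denote the query points along this line by $\theta_0,\dots,\theta_{K-1}$, and the estimates $G/w$ used at them by $\hat g_0,\dots,\hat g_{K-1}$.

\subsection{Analysis}

Our main result compares Algorithm~\ref{alg:main} with all-reduce at minibatch size $m$. It does not need smoothness or convexity.

\begin{theorem}\label{thm:main}
There are absolute constants $r_0$ and $C$ with the following property. Assume \eqref{eq:noise}, and let $p\ge2$, $r\ge r_0$ and $m\ge r^3p\log p$ be integers. Run Algorithm~\ref{alg:main} with any base optimizer, under any scheduler of Section~\ref{sec:model}.
\begin{enumerate}
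\item[(i)] The number $N_K$ of iterations ever completed by nodes that began them at height less than $K$ satisfies
\[
\E[N_K]\le(1+C/r)\,Km.
\]
In particular, every node that keeps running reaches height at least $K$ almost surely.
\item[(ii)] For every $k\ge0$, with the maximum taken over all versions of height $k+1$,
\[
\E\Big[\max\|\hat g_k-\nabla f(\theta_k)\|^2\Big]\le\big(1+Cr^{-1/4}\big)\frac{\sigma^2}{m}.
\]
\item[(iii)] If the scheduler is data-oblivious, then $\E[\hat g_k\mid\hat g_0,\dots,\hat g_{k-1}]=\nabla f(\theta_k)$ for all $k<K$, along the ancestors of the first version of height $K$.
\end{enumerate}
\end{theorem}

With $r=\lfloor(m/(p\log p))^{1/3}\rfloor$, both overhead factors tend to $1$ as $m/(p\log p)\to\infty$. A fixed $r$ is enough for the following rates.

\begin{corollary}\label{cor:rates}
Assume \eqref{eq:noise} and let $\nabla f$ be $L$-Lipschitz. Take $r=r_0$, and consider the first version of height $K$, for suitable $K$ and $m$.
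\begin{enumerate}
\item[(i)] Let $f(\theta_0)-\inf f\le\Delta$ and $\epsilon\le L\Delta$. Under any scheduler of Section~\ref{sec:model}, SGD with $\alpha=1/L$ as the base optimizer gives $\E\big[\frac1K\sum_{k<K}\|\nabla f(\theta_k)\|^2\big]\le\epsilon$, with
\[
\E[N_K]\le C\,\frac{L\Delta}{\epsilon}\left(\frac{\sigma^2}{\epsilon}+p\log p\right).
\]
\item[(ii)] Let $f$ be convex with a minimizer $\theta_*$, let $\|\theta_0-\theta_*\|\le R$, and let $\epsilon\le LR^2$. Under any data-oblivious scheduler, accelerated SGD as the base optimizer gives a point $x_K$ with $\E f(x_K)-f(\theta_*)\le\epsilon$, with
\[
\E[N_K]\le C\left(\frac{\sigma^2R^2}{\epsilon^2}+p\log p\,\sqrt{\frac{LR^2}{\epsilon}}\right).
\]
\end{enumerate}
\end{corollary}

\begin{remark}
If node $i$ needs at most $t_i$ seconds per iteration, where $t_i=\infty$ is allowed, then at least $t\sum_i t_i^{-1}-p$ iterations are completed by time $t$. Height $K$ is therefore reached in expected time at most $(\E[N_K]+p)/\sum_i t_i^{-1}$. The algorithm does not know the $t_i$.
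\end{remark}

Part (i) of the corollary differs from \eqref{eq:baseline} only by the logarithm, and the logarithm is necessary. A \emph{one-peer algorithm} is any randomized algorithm in the model of Section~\ref{sec:model}. It may choose its peers adaptively, use shared randomness, and have registers of unbounded size. At each write a node may announce a \emph{candidate} point. The initial point $\theta_0=0$ is also a candidate.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $\epsilon\le cL\Delta$ and $2\le p\le c\sigma^2/\epsilon$, and let $d$ be sufficiently large in terms of these parameters. For every one-peer algorithm there are a function $f$ on $\R^d$, with $L$-Lipschitz gradient and $f(0)-\inf f\le\Delta$, and stochastic gradients satisfying \eqref{eq:noise}, such that the following holds under the lock-step scheduler. With probability at least $1/2$, every candidate $\theta$ from the first
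\[
N_*=c\,\frac{L\Delta}{\epsilon}\left(\frac{\sigma^2}{\epsilon}+p\log p\right)
\]
iterations has $\|\nabla f(\theta)\|^2>4\epsilon$.
\end{theorem}

Suppose an algorithm stops after a random amount of work, and its best candidate has expected squared gradient norm at most $\epsilon$. By Markov's inequality and Theorem~\ref{thm:lower}, its work exceeds $N_*$ with probability at least $1/4$. Corollary~\ref{cor:rates}(i) is therefore optimal up to a constant in this range. All proofs are in the appendix.

\section{Discussion}

We return to the two questions of the introduction.
{
\renewcommand{\theenumi}{\alph{enumi}}
\begin{enumerate}
\item \emph{Can nodes that only read from random peers use their gradients as efficiently as all-reduce, with no assumption on their speeds?}

In our model they can, up to a factor $1+o(1)$, when the minibatch has many more than $\log p$ samples per node. The failure of \eqref{eq:plain} under stalled nodes is a property of that update rule. It is not forced by one-sided communication.

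\item \emph{How many nodes can any algorithm put to use if each iteration reads a single peer?}

In the range of Theorem~\ref{thm:lower}, a worst-case linear speedup is possible exactly when $p\log p=O(\sigma^2/\epsilon)$. The upper bound allows adversarial timing and the lower bound uses lock-step timing. Of the two causes suggested in \cite{jin}, asynchrony thus costs the best algorithm at most a constant factor. The pattern of communication reduces the number of useful nodes by a logarithmic factor, relative to an all-reduce that is counted as free.
\end{enumerate}
}

These conclusions depend on the model. We cover nodes that stop computing, but not nodes whose memory becomes unreachable. The timing of an iteration may not depend on its own sample or peer, which excludes networks whose latency depends on the link. The nodes must share a data distribution, since the scheduler may never run some of them.

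Theorem~\ref{thm:main} applies to momentum and adaptive methods, because the optimizer state travels with the version. For those methods it describes the gradient estimates only, and its error bound holds in expectation rather than conditionally on the past. Finally, our constants are large and we have run no experiments. We do not claim that Algorithm~\ref{alg:main}, with the parameters \eqref{eq:params}, is faster at the scale of the experiments in \cite{jin}.

\newpage
\section{Appendix}

Let $\F_t$ be generated by the scheduler's random seed, the order of the first $t$ events, and the random choices of the iterations completed among them. The node that performs event $t+1$ is $\F_t$-measurable. If this event is a write, then the peer, sample and coin of its iteration are independent of $\F_t$. We may therefore imagine that a read records all $p$ registers, and that the write then selects one of the recorded values uniformly at random.

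\subsection{The pull-sum process}

We first study the rule \eqref{eq:pullsum} by itself, with delays. An \emph{array} is a tuple $\mathbf x=(x^0,x^1,\dots,x^p)$ of rows, each with $p$ scalar or vector entries. Row $0$ contains the current values. Row $i\ge1$ contains the values recorded by the pending read of node $i$, and is zero if there is none. Each node alternates between two operations:
\begin{align*}
\text{read by }i&:\quad x^i\gets x^0;\\
\text{write by }i&:\quad x^0_i\gets x^0_i+\gamma x^i_J,\quad x^i\gets0,
\end{align*}
where $J$ is uniform and independent of the past. For a row $x$, write $\Sigma x=\sum_jx_j$ and $|x|^2=\sum_j\|x_j\|^2$. Set $a=\gamma^{3/2}$ and $\kappa=\gamma^{1/4}$, and define
\begin{align*}
S(\mathbf x)=\Sigma x^0+\frac\gamma p\sum_{i=1}^p\Sigma x^i,\qquad
Q(\mathbf x)=|x^0|^2+\frac1p\sum_{i=1}^p\Big(a|x^i|^2+\|\Sigma x^i\|^2\Big).
\end{align*}
Thus $S$ is the total mass, including the expected mass in transit, and $\sqrt Q$ is a Hilbert norm.

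Let an $\R^d$-valued array $\mathbf z$ and a nonnegative scalar array $\mathbf u$ undergo the same operations, with the same indices $J$. Initially no read is pending and $\Sigma u^0=1$. We allow one further operation, an \emph{injection}, which adds a vector $\xi$ of conditional mean zero to an entry $z^0_i$ and leaves $\mathbf u$ unchanged. The type and the node of each operation may depend on the whole past. With $P$ the number of pending reads, define
\begin{gather*}
W=S(\mathbf u),\qquad \mu=S(\mathbf z)/W,\qquad \mathbf y=\mathbf z-\mu\mathbf u,\qquad H=\|\mu\|^2+Q(\mathbf y),\\
\rho=\frac1W\Big(1+\frac{\gamma}{4p}\Big)^{P},\qquad
\Phi=\|\mu\|^2+\kappa\rho H.
\end{gather*}
Here $\mu$ is the weighted mean and $\mathbf y$ is the weighted disagreement, with $S(\mathbf y)=0$. The mass $W$ grows in expectation only at reads. The factor involving $P$ saves part of this growth to pay for the corresponding write.

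\begin{lemma}\label{lem:pullsum}
If $\gamma$ is at most a sufficiently small absolute constant, the following hold.
\begin{enumerate}
\item[(i)] Reads and writes do not increase $\Phi$ in conditional expectation.
\item[(ii)] An injection increases $\Phi$ in conditional expectation by at most $(1+18\kappa)\E\|\xi\|^2$.
\item[(iii)] If $W\le\overline W$ at all times, the expected total number of reads is at most $(4p/\gamma)\ln\overline W$.
\end{enumerate}
\end{lemma}

\begin{proof}
Primes denote values after an operation, and expectations are conditional on the past. The entries of $u^0$ never decrease, so $0\le u^i\le u^0$ entrywise. Hence
\[
1\le\Sigma u^0\le W\le(1+\gamma)\Sigma u^0,\qquad 1/W\le\rho\le2.
\]
Call a scalar array $\boldsymbol\pi$ \emph{normalized} if $0\le\pi^i\le\pi^0$ entrywise and $S(\boldsymbol\pi)=1$. Each row of such an array has sum at most $1$, so $Q(\boldsymbol\pi)\le3$. The array $\mathbf u/W$ is always normalized. For the acting node $i$, let $\mathbf e$ be the scalar array with $e^0_i=1$ and all other entries zero. For every normalized $\boldsymbol\pi$,
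\begin{align}
W^{-2}+Q(\mathbf e-\boldsymbol\pi)\le1+(1+\sqrt3)^2\le9. \label{eq:nine}
\end{align}

\emph{Reads.} Since $S(\mathbf y)=0$, the Cauchy--Schwarz inequality gives
\[
\|\Sigma y^0\|^2\le\frac{\gamma^2}p\sum_{l=1}^p\|\Sigma y^l\|^2\le\gamma^2Q(\mathbf y).
\]
Let $\tilde{\mathbf y}$ be the result of applying the read to $\mathbf y$. Then $Q(\tilde{\mathbf y})\le(1+2a/p)Q(\mathbf y)$, and the vector $\delta=S(\tilde{\mathbf y})=\frac\gamma p\Sigma y^0$ has norm at most $\gamma^2\sqrt H/p$. By linearity,
\[
\mu'=\mu+\delta/W',\qquad \mathbf y'=\tilde{\mathbf y}-\delta\,\mathbf u'/W'.
\]
Therefore $\sqrt{H'}\le\sqrt{(1+2a/p)H}+2\|\delta\|\le(1+3a/p)\sqrt H$. For small $\gamma$ we obtain
\[
H'\le(1+7a/p)H,\qquad \|\mu'\|^2\le\|\mu\|^2+3\gamma^2\rho H/p.
\]
Moreover,
\begin{align}
W'=W+\frac\gamma p\Sigma u^0\ge W\Big(1+\frac{\gamma}{(1+\gamma)p}\Big), \label{eq:growth}
\end{align}
so $\rho'\le(1-\frac\gamma{2p})\rho$ for small $\gamma$. Combining these bounds,
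\[
\Phi'-\Phi\le\frac{\rho H}{p}\Big(3\gamma^2+7\kappa a-\frac{\kappa\gamma}2\Big).
\]
This is nonpositive for small $\gamma$, because $\kappa\gamma=\gamma^{5/4}$ and $\kappa a=\gamma^{7/4}$.

\emph{Writes.} Let $A$ be the expectation of the write map: it adds $\frac\gamma p\Sigma x^i$ to $x_i^0$ and clears row $i$. It preserves $S$ and maps normalized arrays to normalized arrays. Put $\boldsymbol\pi=\mathbf u/W$, $Y=|y^i|^2$, and
\[
\eta=\gamma\big(\pi^i_J-\Sigma\pi^i/p\big),\qquad \delta=\gamma\big(y^i_J-\Sigma y^i/p\big).
\]
Both variables have mean zero. Also $|\eta|\le\gamma$, $\E\eta^2\le\gamma^2/p$, and $\E\|\delta\|^2\le\gamma^2Y/p$. Consequently, for $l\in\{1,2\}$,
\begin{align}
\E\frac1{1+\eta}=1+\E\frac{\eta^2}{1+\eta}\le1+\frac{2\gamma^2}p,\qquad
\Big\|\E\frac{\delta}{(1+\eta)^l}\Big\|\le C\,\E\big[|\eta|\,\|\delta\|\big]\le\frac{C\gamma^2\sqrt Y}{p}. \label{eq:moments}
\end{align}
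The write gives $\mathbf u'=W(A\boldsymbol\pi+\eta\mathbf e)$ and $\mathbf z'=\mu\mathbf u'+A\mathbf y+\delta\mathbf e$. Hence $W'=(1+\eta)W$, and recentering gives the exact identity
\begin{align}
(\mu',\mathbf y')=(\mu,A\mathbf y)+\frac{\delta}{1+\eta}\Big(\frac1W,\ \mathbf e-A\boldsymbol\pi\Big). \label{eq:write}
\end{align}
Let $s=\Sigma y^i$. Using $2\gamma\langle y_i^0,s\rangle\le2\gamma^2\|y_i^0\|^2+\|s\|^2/2$, we find
\[
Q(A\mathbf y)-Q(\mathbf y)=\frac{2\gamma}p\langle y^0_i,s\rangle+\frac{\gamma^2}{p^2}\|s\|^2-\frac{aY+\|s\|^2}{p}
\le\frac{2\gamma^2H-aY}{p}.
\]
So $\bar H=\|\mu\|^2+Q(A\mathbf y)$ is at most $(1+2\gamma^2/p)H-aY/p$. Expand the squared norm in \eqref{eq:write}, and apply \eqref{eq:nine} and \eqref{eq:moments}:
\begin{align*}
\E\frac{H'}{1+\eta}
&\le\bar H\,\E\frac1{1+\eta}+6\sqrt{\bar H}\,\Big\|\E\frac\delta{(1+\eta)^2}\Big\|+9\,\E\frac{\|\delta\|^2}{(1+\eta)^3}\\
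&\le H-\frac{aY}p+\frac{C\gamma^2}p(H+Y).
\end{align*}
The same expansion for the first component, with $W\ge1$, gives
\[
\E\|\mu'\|^2\le\|\mu\|^2+\frac{C\gamma^2}{pW}(H+Y).
\]
Finally, $\rho'=\lambda\rho/(1+\eta)$, where $\lambda=(1+\frac\gamma{4p})^{-1}$ lies in $[\frac12,1-\frac\gamma{8p}]$. Therefore
\[
\E\Phi'-\Phi\le\frac\rho p\Big(C\gamma^2(H+Y)-\frac{\gamma^{5/4}}8H-\frac{\gamma^{7/4}}2Y\Big),
\]
which is nonpositive for small $\gamma$. This proves (i).

\emph{Injections.} Here $\rho$ is unchanged and $(\mu',\mathbf y')=(\mu,\mathbf y)+\xi\,(1/W,\ \mathbf e-\mathbf u/W)$. The cross terms have mean zero, so \eqref{eq:nine} and $\rho\le2$ give (ii).

\emph{Number of reads.} By \eqref{eq:growth}, a read increases $\ln W$ by at least $\gamma/(2p)$. A write changes it in expectation by $\E\ln(1+\eta)\ge-\E\eta^2\ge-\gamma^2/p$. There are never more writes than reads. Thus, for $\gamma\le1/4$, the expected number of reads up to any fixed time is at most $(4p/\gamma)\ln\overline W$. Monotone convergence gives (iii).
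\end{proof}

\subsection{Counting iterations}

From now on, assume the hypotheses of Theorem~\ref{thm:main}. Put
\[
\Lambda=2p\lceil\log p\rceil\le4m/r^3.
\]
The height of a register never decreases, and its version changes only when its height increases. A node therefore holds each version during a single interval of time, and creates at most one version of each height. We say that an iteration takes place \emph{in} the version held at its start. It is collecting, mixing or ready according to the branch of Algorithm~\ref{alg:main} that it takes. The branch is already determined at the time of the read.

Let $I_t\subseteq\{1,\dots,p\}$ be an adapted nondecreasing family of sets. Call a write \emph{exposed} if, just before it, $I$ is nonempty, the writer is outside $I$, and the writer is certain to enter $I$ if its peer was in $I$ at the time of the read.

\begin{lemma}\label{lem:spread}
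After any stopping time, the conditional expected number of exposed writes is at most $\Lambda$.
\end{lemma}

\begin{proof}
For $0\le l<\lceil\log p\rceil$, consider the exposed writes made while $2^l\le|I|<2^{l+1}$. These ranges cover all exposed writes. In one range, at most $p$ of the writes had their read before $|I|$ reached $2^l$. Each of the others enlarges $I$ with conditional probability at least $2^l/p$. There are at most $2^l$ enlargements in the range, so the expected number of these other writes is at most $p$.
\end{proof}

\begin{lemma}\label{lem:count}
The expected number of versions born at any given height is at most $1+q\Lambda$. For a fixed version $v$ and after any stopping time, the conditional expected number of collecting iterations completed in $v$ is at most $m+r\Lambda$. The corresponding bound for ready iterations is $m/r+\Lambda$.
\end{lemma}

\begin{proof}
There is one version of height $0$. For $k\ge1$, let $I$ be the set of nodes of height at least $k$. At most one version of height $k$ is born while $I$ is empty. Every other such birth is an exposed write whose coin shows heads. Lemma~\ref{lem:spread} gives the first claim.

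Now let $v$ have height $k$, and fix a stage $h<r$. Let $I$ consist of the nodes of height greater than $k$ and the nodes that hold $v$ with stage greater than $h$. This set is nondecreasing. While it is empty, each collecting iteration in $v$ at stage $h$ makes it nonempty with probability at least $q$. Afterwards, each such iteration ends in an exposed write. Their expected number is therefore at most $1/q+\Lambda$, and we sum over the $r$ stages. The same argument applies to ready iterations, with $I$ the set of nodes of height greater than $k$.
\end{proof}

\subsection{One version}

Fix the label of a version $v$. Its birth time is a stopping time, and in this subsection we condition on the history up to its birth. Let $\theta$ be its query point. Let $\mathcal E_v$ be the largest value of $\|G/w-\nabla f(\theta)\|^2$ in a register that holds $v$ with $w\ge\Theta$, and set $\mathcal E_v=0$ if there is never such a register.

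\begin{lemma}\label{lem:version}
The expected number of mixing iterations in $v$ is at most $Cm/r$, and
\[
\E[\mathcal E_v]\le(1+Cr^{-1/4})\,\sigma^2/m.
\]
\end{lemma}

\begin{proof}
We may take the coins of the collecting iterations in $v$, in order of completion, from an independent infinite sequence drawn in advance. This does not change the law of the process. Let $\nu$ be the position of the $r$th head in this sequence, and put $n_0=\min\{\nu,m\}$. Let $n$ be the total number of collecting iterations completed in $v$. Let $T$ be the time at which the $n_0$th of them completes, with $T=\infty$ if $n<n_0$. Then $T$ is a stopping time, and $n_0$ is known at time $T$.

Before $T$, no node holding $v$ has stage $r$, because the stage is at most the number of heads so far. Thus there is no mixing in $v$ before $T$, and all weights in $v$ are at most $m<\Theta$. In particular, $\mathcal E_v=0$ if $T=\infty$.

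\emph{Shadow variables.} A node erases its pair $(G,w)$ when it leaves $v$. To avoid this loss of mass in the analysis, give each node $i$ shadow variables $(z_i,w_i,u_i)$, initially zero, which change only as follows.
\begin{itemize}
\item When $i$ completes a collecting iteration in $v$, add $\nabla f(\theta;X)-\nabla f(\theta)$ to $z_i$ and add $1$ to $w_i$. If this is one of the first $n_0$ collecting iterations in $v$, also add $1$ to $u_i$.
\item When $i$ completes a mixing iteration in $v$ with peer $j$, add $\gamma(z_j,w_j,u_j)$, with the values from the time of the read. Do this whichever version $j$ held.
\end{itemize}
We claim that while $i$ holds $v$, its register has $w=w_i$ and $G=w_i\nabla f(\theta)+z_i$. This is true when $i$ enters $v$, and collecting preserves it. For a mixing iteration, consider the peer at the time of the read. If it held $v$, the claim follows by induction. If it had greater height, then $i$ leaves $v$ for good. Otherwise the peer had never held $v$, so its shadow variables were zero and neither side changes. This proves the claim.

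We have $0\le u_i\le w_i$. A weight $w_i$ increases only when it is below $\Theta$, so induction gives $w_i\le2\Theta$. From time $T$ on, the variables $z_i/n_0$ and $u_i/n_0$ form row $0$ of a pull-sum process as in Lemma~\ref{lem:pullsum}. Its reads and writes are those of the mixing iterations in $v$. Its injections are the remaining collecting iterations, each with conditional variance at most $\sigma^2/n_0^2$. Its mass satisfies
\begin{align}
W\le(1+\gamma)\,2p\Theta/n_0\le3p\Theta/n_0. \label{eq:cap}
\end{align}

\emph{Work.} By Lemma~\ref{lem:pullsum}(iii), the expected number of mixing iterations is at most $4rp\ln(9rp^2m)$. The ratio of this quantity to $m$ is decreasing in $m$. As $m\ge r^3p\log p$, the ratio is at most
\[
\frac{4\ln(9r^4p^3\log p)}{r^2\log p}\le\frac Cr.
\]

\emph{Error of a ready node.} Suppose $w_i\ge\Theta$. Since $z_i=\mu u_i+n_0y^0_i$ and $u_i\le w_i$,
\[
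\|z_i\|/w_i\le\|\mu\|+n_0\sqrt H/\Theta.
\]
By \eqref{eq:cap}, $\rho W\ge1$, and $\Theta=3pm/\gamma$, we have $n_0^2H/\Theta^2\le3pn_0\rho H/\Theta\le\gamma\rho H\le\kappa^2\rho H$. It follows that
\[
\|z_i/w_i\|^2\le(1+\kappa)\|\mu\|^2+(1+1/\kappa)\kappa^2\rho H=(1+\kappa)\Phi.
\]
Once $w_i\ge\Theta$, the shadow variables of $i$ never change. Hence $\mathcal E_v\le(1+\kappa)\Phi_t$ for all sufficiently large $t$. Fatou's lemma and Lemma~\ref{lem:pullsum} give, on $\{T<\infty\}$,
\begin{align}
\E[\mathcal E_v\mid\F_T]\le(1+\kappa)\Big(\Phi_T+(1+18\kappa)\frac{\sigma^2}{n_0^2}\,\E[n-n_0\mid\F_T]\Big). \label{eq:fatou}
\end{align}
At time $T$ no mixing read is pending and $W=\rho=1$, so
\[
n_0^2\,\Phi_T\le(1+3\kappa)\Big\|\sum_iz_i\Big\|^2+2\kappa\sum_i\|z_i\|^2.
\]
Condition on the whole coin sequence, which fixes $n_0$. The gradient errors remain martingale differences, and the node that receives each one is determined before its sample is revealed. Consider the sum of the first $\min\{n,n_0\}$ errors, and its division into sums by node. By orthogonality, the squared norm of the total and the sum of the squared norms of the parts each have conditional expectation at most $\sigma^2$ times that of $\min\{n,n_0\}$. Therefore
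\[
\E[\Phi_T;\,T<\infty]\le(1+5\kappa)\,\sigma^2\,\E\big[\min\{n,n_0\}/n_0^2\big].
\]
Together with \eqref{eq:fatou}, this yields
\begin{align}
\E[\mathcal E_v]\le(1+C\kappa)\,\sigma^2\,\E[n/n_0^2]. \label{eq:err}
\end{align}

\emph{The minibatch size.} Lemma~\ref{lem:count} gives $\E n\le(1+4/r^2)m$, and also $\E[n-n_0\mid\F_T]\le2m$ on $\{T<\infty\}$. Since $n\le m+(n-n_0)\mathbf 1_{T<\infty}$ and $n_0\le m$,
\begin{align}
\E\frac n{n_0^2}=\frac{\E n}{m^2}+\E\Big[n\Big(\frac1{n_0^2}-\frac1{m^2}\Big)\Big]
\le\frac1m\Big(1+\frac4{r^2}+3\,\E|Z^2-1|\Big),\qquad Z=\frac m\nu. \label{eq:batch}
\end{align}
The variable $\nu$ is negative binomial with mean $r/q=m$, so $\E Z\ge1$. From $\Pr(\nu=l)=\binom{l-1}{r-1}q^r(1-q)^{l-r}$ we get
\[
\E Z^2\le m^2\,\E\frac1{(\nu-1)(\nu-2)}=\frac{r^2}{(r-1)(r-2)}.
\]
Thus $\E(Z-1)^2\le C/r$, and Cauchy--Schwarz gives $\E|Z^2-1|\le C/\sqrt r$. Substituting into \eqref{eq:batch} and \eqref{eq:err}, with $\kappa=r^{-1/4}$, completes the proof.
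\end{proof}

\subsection{Upper bounds}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:count} and~\ref{lem:version}, the expected number of iterations in a version, given the history at its birth, is at most
\[
(m+r\Lambda)+Cm/r+(m/r+\Lambda)\le(1+C/r)m.
\]
At each height, the birth probabilities of all labels sum to at most $1+q\Lambda\le1+4/r^2$. Summing over the labels of height less than $K$ proves (i). The maximum in (ii) is at most the sum of $\mathcal E_v$ over the versions $v$ of height $k$, so the same summation proves (ii).

For (iii), let $\mathcal C$ be generated by the scheduler's seed and all peer choices and coins. The labels, stages and weights in Algorithm~\ref{alg:main} are computed without reference to the samples. For a data-oblivious scheduler, $\mathcal C$ therefore determines these quantities and the entire schedule, and $\mathcal C$ is independent of the samples. Given $\mathcal C$, the labels of the ancestors of the first version of height $K$ are fixed. Each $\hat g_k$ is a fixed convex combination of stochastic gradients at $\theta_k$, whose samples were drawn in the ancestor of height $k$. The vectors $\theta_k$ and $\hat g_0,\dots,\hat g_{k-1}$ depend only on samples drawn in earlier ancestors. Hence $\E[\hat g_k\mid\mathcal C,\hat g_0,\dots,\hat g_{k-1}]=\nabla f(\theta_k)$, which implies (iii).
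\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
Write $e_k=\hat g_k-\nabla f(\theta_k)$, so that $\E\|e_k\|^2\le C\sigma^2/m$.

(i) For $\theta_{k+1}=\theta_k-\hat g_k/L$, smoothness gives
\[
f(\theta_{k+1})\le f(\theta_k)-\frac1{2L}\|\nabla f(\theta_k)\|^2+\frac1{2L}\|e_k\|^2.
\]
This inequality does not require unbiasedness. Summing it bounds the expected average squared gradient norm by $2L\Delta/K+C\sigma^2/m$. Take $K=\lceil4L\Delta/\epsilon\rceil$ and $m=\lceil\max\{2C\sigma^2/\epsilon,\ r_0^3p\log p\}\rceil$.

(ii) We use the standard accelerated scheme and its analysis (see \cite{lan}). Let $b_k=(k+1)/(4L)$ and $B_k=\sum_{l<k}b_l=k(k+1)/(8L)$. Starting from $x_0=y_0=\theta_0$, set
\[
\theta_k=\frac{B_kx_k+b_ky_k}{B_{k+1}},\qquad y_{k+1}=y_k-b_k\hat g_k,\qquad x_{k+1}=\frac{B_kx_k+b_ky_{k+1}}{B_{k+1}}.
\]
Since $Lb_k^2/B_{k+1}\le1/2$, smoothness and convexity give
\[
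B_{k+1}f(x_{k+1})\le B_kf(x_k)+b_kf(\theta_*)+b_k\langle\nabla f(\theta_k),y_{k+1}-\theta_*\rangle+\tfrac14\|y_{k+1}-y_k\|^2.
\]
Substitute $\nabla f(\theta_k)=\hat g_k-e_k$, and use
\begin{align*}
2b_k\langle\hat g_k,y_{k+1}-\theta_*\rangle&=\|y_k-\theta_*\|^2-\|y_{k+1}-\theta_*\|^2-\|y_{k+1}-y_k\|^2,\\
-b_k\langle e_k,y_{k+1}-y_k\rangle&\le b_k^2\|e_k\|^2+\tfrac14\|y_{k+1}-y_k\|^2.
\end{align*}
After summation,
\[
B_K\big(f(x_K)-f(\theta_*)\big)\le\frac{R^2}2+\sum_{k<K}b_k^2\|e_k\|^2-\sum_{k<K}b_k\langle e_k,y_k-\theta_*\rangle.
\]
The last sum has mean zero by Theorem~\ref{thm:main}(iii). The expected error is thus at most $4LR^2/K^2+CK\sigma^2/(Lm)$. Take $K=\lceil\sqrt{8LR^2/\epsilon}\rceil$ and $m=\lceil\max\{2CK\sigma^2/(L\epsilon),\ r_0^3p\log p\}\rceil$.
\end{proof}

\subsection{Lower bound}

The hard function and its random rotation are from \cite{carmon}, and the use of a coin to hide the next coordinate is from \cite{arjevani}. Bounding progress over windows of rounds follows \cite{woodworth}. We combine these with a doubling argument of the kind used for parallel machines \cite{cook}. Notation in this subsection is independent of the preceding proofs.

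We use the following facts (\cite[Lemmas 2 and 3]{carmon}, with constants as in \cite[Lemma 2]{arjevani}). For each $D$ there is a smooth function $F(y)=\sum_{l=1}^D\phi_l(y_{l-1},y_l)$ on $\R^D$, with the convention $y_0=1$, such that:
\begin{enumerate}
\item[(F1)] $\phi_l(y_{l-1},y_l)=0$ whenever $|y_{l-1}|\le1/2$;
\item[(F2)] $F(0)-\inf F\le12D$, $\nabla F$ is $152$-Lipschitz, and $\|\nabla F\|_\infty\le23$;
\item[(F3)] if $|y_D|<1$, then some index $l$ has $|y_l|<1$ and $|\nabla_lF(y)|>1$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The objective.} Let $U\in\R^{d\times D}$ have uniformly random orthonormal columns $u_1,\dots,u_D$. Put $B=230\sqrt D$, $s(x)=\sqrt{1+\|x\|^2/B^2}$, $\psi(x)=x/s(x)$, and
\[
\hat F(x)=F(y)+\|x\|^2/10,\qquad y=U^T\psi(x).
\]
The Jacobian $\nabla\psi=(I-\psi\psi^T/B^2)/s$ has norm at most $1$ and is $(C/B)$-Lipschitz. Also $\|\psi\|\le B$ and $\|\nabla F\|\le B/10$. Hence $\nabla\hat F$ is $C_1$-Lipschitz for an absolute constant $C_1$, and $\hat F(0)-\inf\hat F\le12D$. We claim that
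\begin{align}
|y_D|<1\quad\Longrightarrow\quad\|\nabla\hat F(x)\|>1/3. \label{eq:large}
\end{align}
If $\|x\|\ge B$, then $\|\nabla\hat F(x)\|\ge B/5-B/10>1/3$. Otherwise $1\le s\le\sqrt2$, and the index $l$ from (F3) gives
\[
|\langle u_l,\nabla\hat F(x)\rangle|=\Big|\frac1s\Big(\nabla_lF(y)-\frac{y_l\langle y,\nabla F(y)\rangle}{B^2}\Big)+\frac{sy_l}5\Big|\ge\frac{0.9}{\sqrt2}-\frac{\sqrt2}5>\frac13.
\]

\emph{The stochastic gradients.} Write $[y]_l$ for $y$ with all coordinates after the $l$th set to zero. Let $P(y)$ be the last index with $|y_l|\ge1/2$, or $0$ if there is none, and put $\Gamma(y)=\big[\nabla F([y]_{P(y)})\big]_{P(y)}$. By the form of $F$ and (F1), the vector $\nabla F(y)-\Gamma(y)$ is supported on coordinates $P(y)$ and $P(y)+1$. By (F2), its squared norm is at most $46^2+23^2\le52^2$. For a coin $X\sim\mathrm{Bernoulli}(q)$, let
\[
g(y,X)=\Gamma(y)+\frac Xq\big(\nabla F(y)-\Gamma(y)\big).
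\]
The oracle answers a query $x$ with $\nabla\psi(x)\,U g(y,X)+x/5$. This is unbiased for $\nabla\hat F(x)$, with variance at most $52^2/q$. By (F1),
\begin{align}
P(y)\le l\quad\Longrightarrow\quad g(y,X)=\big[g([y]_{l+X},X)\big]_{l+X}. \label{eq:trunc}
\end{align}

Set $\lambda=6C_1\sqrt\epsilon/L$ and $f(\theta)=(L\lambda^2/C_1)\hat F(\theta/\lambda)$, which multiplies gradients by $6\sqrt\epsilon$. Choose
\[
D=\Big\lfloor\frac{L\Delta}{432\,C_1\epsilon}\Big\rfloor,\qquad q=\frac{312^2\,\epsilon}{\sigma^2}.
\]
Then $f$ and the rescaled oracle satisfy the requirements of the theorem. For small $c$ we have $D\ge24$ and $q\le1/p$. By \eqref{eq:large}, any candidate with $|y_D|<1$ has $\|\nabla f\|^2>4\epsilon$. We work in the unscaled variables, and consider the first
\[
T=\Big\lfloor\frac D{24}\max\Big\{\tau,\frac1{qp}\Big\}\Big\rfloor,\qquad \tau=\Big\lfloor\frac12\log p\Big\rfloor,
\]
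rounds. They contain $pT\ge N_*$ iterations if $c$ is small enough. We may assume that each register contains the full state of its node and that each iteration makes one query.

\emph{A truncated run.} Give each node a \emph{level}, initially $\ell_i(0)=0$. If node $i$ reads $j$ in round $t$ and its coin is $X_{i,t}$, let its query have level $l=\max\{\ell_i(t-1),\ell_j(t-1)\}$, and put $\ell_i(t)=l+X_{i,t}$. In the \emph{truncated run}, the oracle answers a query of level $l$ using the right-hand side of the equality in \eqref{eq:trunc} in place of $g(y,X)$. This answer depends on $U$ only through its first $l+X$ columns.

Let $\mathcal G_l$ be generated by $u_1,\dots,u_l$, all oracle coins, and the algorithm's randomness. In the truncated run, $\mathcal G_l$ determines whether $\ell_i(t)\le l$, and determines the level and state of $i$ when this is so. This follows by induction on $t$: the previous state of $i$ determines its peer, the two states determine the query, and the answer uses only columns up to the new level.

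It follows that $\mathcal G_{l-1}$ determines whether a given query or candidate $x$ has level less than $l$, and determines $x$ on that event. Here a candidate has the level of the node that announces it. Given $\mathcal G_{l-1}$, the column $u_l$ is uniform on the unit sphere of a subspace of dimension greater than $d-D$. By Markov's inequality,
\[
\Pr\big(x\text{ has level less than }l,\ \ |\langle u_l,\psi(x)\rangle|\ge1/2\big)\le\frac{4B^2}{d-D}.
\]
Take a union bound over $l\le D$ and the at most $2pT$ queries and announced candidates. For large $d$, with probability at least $3/4$, each of them has $P(y)$ at most its level. On this event, \eqref{eq:trunc} shows that the true and truncated runs coincide.

\emph{Growth of the levels.} Let $\ell(t)=\max_i\ell_i(t)$ in the truncated run. It is at most the total number of heads, so $\E\ell(T)\le qpT$.

For a second bound, suppose $p\ge4$ and consider a window of $\tau$ rounds. Condition on $U$, the algorithm's randomness, and all coins before the window. The state of a node after $t$ rounds of the window can be computed recursively. First compute its state after $t-1$ rounds, which identifies its peer. Then compute the peer's state after $t-1$ rounds, and inspect one more coin. For $t=\tau$, this procedure inspects fewer than $2^\tau$ coins. They are chosen adaptively, but each newly inspected coin is an independent $\mathrm{Bernoulli}(q)$ variable.

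The node's final level exceeds the maximum level at the start of the window by at most the number of heads among the distinct inspected coins. The probability of at least $n$ heads is at most $(2^\tau q)^n\le p^{-n/2}$. By a union bound over the nodes, the expected increase of $\ell$ during the window is at most
\[
2+\sum_{n\ge3}p^{1-n/2}\le3.
\]
Thus $\E\ell(T)\le3\lceil T/\tau\rceil$.

If $\tau\le1/(qp)$, the first bound gives $\E\ell(T)\le D/24$. Otherwise $p\ge4$, and the second gives $\E\ell(T)\le D/8+3\le D/4$. In both cases $\Pr(\ell(T)\ge D)\le1/4$.

With probability at least $1/2$, the two runs therefore coincide and every candidate has $P(y)<D$, hence $|y_D|<1/2$. By averaging, the same holds for some fixed $U$. Together with \eqref{eq:large}, this proves the theorem.
\end{proof}

\end{document}
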